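# PARETO EFFICIENT LOCATIONS OUTSIDE NON-OVERLAPPING BALLS: A PROOF BY PROJECTION AND REFLECTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Günther (2018) determined the strictly Pareto efficient, Pareto efficient and weakly Pareto efficient solutions of the point-objective location problem in a finite-dimensional Hilbert space from which finitely many pairwise disjoint open balls are removed. For strict efficiency, the closed balls were required to be disjoint as well. His proof combines vectorial penalization with the theory of location problems with attraction and repulsion. We give a short proof that needs neither. It uses one affine function, one projection and one reflection. It also shows that, for finitely many demand points, all three descriptions hold in every real inner product space and for every family of pairwise disjoint open balls, even if the balls touch. In an independent section, we give a single self-contained proof of Günther's three reduction theorems for generalized-convex objectives, under their original hypotheses.

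**KEYWORDS:** Multi-objective optimization, Pareto efficiency, Forbidden regions, Location theory, Reflection.

**MSC:** 90C29, 90B85, 90C26

**RESUMEN**

Damos una demostración breve de la descripción de Günther (2018) de las soluciones (estrictamente, débilmente) eficientes del problema de localización con un número finito de puntos de demanda y bolas abiertas prohibidas, disjuntas dos a dos. La prueba usa una función afín, una proyección y una reflexión. Es válida en todo espacio real con producto interior y admite bolas tangentes. También demostramos de forma unificada, bajo las hipótesis originales, sus tres teoremas de reducción.

**PALABRAS CLAVE:** Optimización multiobjetivo, Eficiencia de Pareto, Regiones prohibidas, Localización, Reflexión.

## 1. INTRODUCTION

The point-objective location problem asks for a point of a feasible set $X$ that is close to each of the demand points $a^1,\dots,a^m$:

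$$\begin{cases} g(x):=(\|x-a^1\|,\dots,\|x-a^m\|)\to\min\\ x\in X.\end{cases}\tag{$\mathcal{LP}_X$}$$

A feasible point is Pareto efficient if no feasible move shortens one of these distances without lengthening another.

For the Euclidean norm and no constraints, the efficient points form the convex hull of the demand points. This observation goes back to Fejér [4]; see also Phelps [11] and Durier and Michelot [3]. For closed convex $X$, the solution set is the projection of this hull onto $X$ (see Ndiaye and Michelot [10], and Auger et al. [1] for strictly convex quadratic objectives). Carrizosa et al. [2] treated nonconvex feasible sets in the plane, and Hamacher and Nickel [7] studied single-objective planar problems with disjoint convex forbidden regions.

Günther [5, Th. 5.1] solved $(\mathcal{LP}_X)$ in a finite-dimensional Hilbert space when $X$ is the complement of finitely many pairwise disjoint open balls. For strict efficiency, he assumed that their closures are disjoint too. His proof, the only one known to us, has three layers:

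- Three reduction theorems [5, Th. 4.1–4.3] pass from several forbidden regions to one.
- Within these, the penalization theorems of Günther and Tammer [6] turn the remaining constraint into an additional objective.
- The resulting unconstrained problems are solved by [3] and by seven results of Jourani, Michelot and Ndiaye [8] on attracting and repulsive points, collected in [5, Lem. 5.2].

Our proof uses none of these layers. The main observation is that the whole boundary sphere of a forbidden ball is feasible, so reflecting a point of this sphere in a hyperplane through the center gives another feasible point. We show that a feasible point outside the claimed solution set is ruled out either by a step towards the convex hull or by one such reflection. The converse follows from the signs of one affine function. Only three textbook facts on convex sets are quoted. The argument covers the three efficiency concepts at once. It also removes the restrictions on the dimension and on the number of balls, and it allows touching balls in the strict case.

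The individual devices are classical. The affine function is the one that defines the perpendicular bisector of two points. The step towards the convex hull is the usual argument in the unconstrained case. That a reflection in a separating hyperplane does not increase distances to the separated set underlies the relaxation method of Motzkin and Schoenberg [9]. The formulas themselves are due to [5], and criteria in terms of segments meeting the convex hull are due to [8] (see [5, Lem. 5.2]). Our contribution is the direct argument for the constrained problem, together with the extensions just listed.

Section 2 fixes the notation. Section 3 contains the complete proof of the main theorem. Section 4, which is not used in Section 3, proves the general reduction theorems of [5]. Section 5 gives some closing remarks.

## 2. PRELIMINARIES

We put $I_m:=\{1,\dots,m\}$. The symbols int, rint, bd and conv denote the interior, the interior relative to the affine hull, the boundary and the convex hull. Further, $\operatorname{cone}S:=\{ts\mid t\ge0,\ s\in S\}$. Line segments are written $[x,y]$, $]x,y]$, $]x,y[$, where a reversed bracket excludes the endpoint.

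### 2.1. Three facts on convex sets

Let $\mathcal V$ be a real inner product space, $\mathcal A=\{a^1,\dots,a^m\}\subseteq\mathcal V$ with $m\ge1$, and $K:=\operatorname{conv}\mathcal A$. The following facts are standard (see Rockafellar [13]). They need only be applied in the finite-dimensional span of $\mathcal A\cup\{x\}$, so the dimension of $\mathcal V$ is irrelevant.

**(F1)** (Projection.) Each $x\in\mathcal V$ has a nearest point $p\in K$, and $\langle p-x,k-x\rangle\ge\|p-x\|^2$ for all $k\in K$.

**(F2)** (Farkas' lemma.) If $x\notin\operatorname{cone}K$, there is $u\in\mathcal V$ with $\langle u,x\rangle>0$ and $\langle u,a^j\rangle\le0$ for all $j\in I_m$.

**(F3)** (Separation.) There is $v\in\mathcal V$ with $\langle v,a^j\rangle\le0$ for all $j\in I_m$, such that at least one of these inequalities is strict if $0\notin\operatorname{rint}K$, and all are strict if $0\notin K$.

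In (F3), one takes $v=0$ if $0\in\operatorname{rint}K$, the outer normal of a nontrivial supporting hyperplane at $0$ if $0\in K\setminus\operatorname{rint}K$, and the negative of the projection of $0$ onto $K$ if $0\notin K$.

### 2.2. Multi-objective optimization

The inequalities $\le$ and $<$ in $\mathbb R^m$ are understood componentwise.

**Definition 2.1.** *Let $f$ be an $\mathbb R^m$-valued function on a set $X$. A point $x\in X$ is*

- *strictly Pareto efficient if no $y\in X\setminus\{x\}$ satisfies $f(y)\le f(x)$;*
- *Pareto efficient if no $y\in X$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$;*
- *weakly Pareto efficient if no $y\in X$ satisfies $f(y)<f(x)$.*

*The corresponding sets are denoted by $\operatorname{SEff}(X\mid f)\subseteq\operatorname{Eff}(X\mid f)\subseteq\operatorname{WEff}(X\mid f)$.*

## 3. THE LOCATION PROBLEM INVOLVING FORBIDDEN BALLS

Let $\mathcal V$, $\mathcal A$ and $K$ be as in Section 2.1, and let $I$ be any index set. Our assumption is:

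$$\begin{cases} D_i \text{ is the closed ball with center } d^i \text{ and radius } r_i>0,\ i\in I;\\ \text{the open balls } \operatorname{int}D_i \text{ are pairwise disjoint};\\ X:=\mathcal V\setminus\bigcup_{i\in I}\operatorname{int}D_i.\end{cases}\tag{3.1}$$

An open set that misses $\operatorname{int}D_i$ also misses its closure $D_i$. Hence

$$\operatorname{bd}D_i\subseteq X\quad\text{for all }i\in I.\tag{3.2}$$

Define

$$P_i:=\{x\in\operatorname{bd}D_i\mid K\cap\,]d^i,x]\ne\emptyset\},\qquad P:=(X\cap K)\cup\bigcup_{i\in I}P_i .$$

The first lemma provides the sufficient conditions for efficiency.

**Lemma 3.1.** *Let (3.1) hold, and let $x,y\in X$ satisfy $y\ne x$ and $g(y)\le g(x)$. Then:*

*1°. $x\notin P$.*

*2°. If $x\in\operatorname{bd}D_i$ and $d^i\in\operatorname{rint}K$, then $g(y)=g(x)$.*

*3°. If $x\in\operatorname{bd}D_i$ and $d^i\in K$, then $g(y)<g(x)$ does not hold.*

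**Proof:** The function

$$h(z):=\|y-z\|^2-\|x-z\|^2=\|y\|^2-\|x\|^2-2\langle y-x,z\rangle$$

is affine. It is nonpositive on $\mathcal A$, hence on $K$, while $h(x)>0$. Moreover, $h(d^i)\ge0$ whenever $x\in\operatorname{bd}D_i$, because $y\notin\operatorname{int}D_i$.

1°. These signs give $x\notin K$. If $x\in\operatorname{bd}D_i$, they also give $h>0$ on $]d^i,x]$, so $x\notin P_i$.

2°. Here $h$ attains its maximum over $K$, namely $0$, at a relative interior point. Being affine, it vanishes on $K$.

3°. Otherwise $h<0$ on $\mathcal A$, hence on $K$, contrary to $h(d^i)\ge0$. $\square$

For the necessary conditions, we first project and then reflect.

**Lemma 3.2.** *Let (3.1) hold and let $x\in\operatorname{WEff}(X\mid g)\setminus P$. Then there is $i\in I$ with $x\in\operatorname{bd}D_i$ and $x-d^i\notin\operatorname{cone}(K-d^i)$.*

**Proof:** Let $p$ be the point of $K$ nearest to $x$, and put $w:=p-x$. Since $x\notin K$, we have $w\ne0$. By (F1),

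$$\|x+tw-k\|^2-\|x-k\|^2=t^2\|w\|^2-2t\langle w,k-x\rangle<0\quad\text{for } k\in K,\ 0<t\le1.$$

As $x$ is weakly efficient, the segment $]x,p]$ misses $X$. It is connected and covered by disjoint open balls, so it lies in one of them, say $\operatorname{int}D_i$. Therefore $x\in X\cap D_i=\operatorname{bd}D_i$.

The inequality $\|p-d^i\|^2<\|x-d^i\|^2$ reads $\|w\|^2<2\langle w,d^i-x\rangle$. Together with (F1), it shows that both $d^i$ and $K$ lie in the half-space

$$H:=\{z\mid\langle w,z-x\rangle>0\},$$

which does not contain $x$. Suppose that $x=d^i+t(k-d^i)$ with $k\in K$ and $t\ge0$. If $t\le1$, then $x\in[d^i,k]\subseteq H$. If $t>1$, then $k\in\,]d^i,x]$, so $x\in P_i$. Both are impossible. $\square$

**Lemma 3.3.** *Let $x,d\in\mathcal V$ satisfy $x-d\notin\operatorname{cone}(K-d)$. Then there is $y\ne x$ with $\|y-d\|=\|x-d\|$ and $g(y)\le g(x)$, such that $g(y)\ne g(x)$ if $d\notin\operatorname{rint}K$, and $g(y)<g(x)$ if $d\notin K$.*

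**Proof:** After a translation, $d=0$. Take $u$ from (F2) and $v$ from (F3). Put $n:=v+tu$, where $t>0$ is so large that $\langle n,x\rangle>0$. Reflect $x$ in the hyperplane $n^\perp$:

$$y:=x-cn,\qquad c:=\frac{2\langle n,x\rangle}{\|n\|^2}>0.$$

Then $y\ne x$ and $\|y\|=\|x\|$. For all $j\in I_m$,

$$\|y-a^j\|^2-\|x-a^j\|^2=2c\langle n,a^j\rangle\le2c\langle v,a^j\rangle .$$

The assertions on $g$ now follow from (F3). $\square$

We can now prove the main theorem.

**Theorem 3.1.** *Let (3.1) hold. Then*

$$\begin{aligned}\operatorname{SEff}(X\mid g)&=P,\\ \operatorname{Eff}(X\mid g)&=P\cup\bigcup_{i:\ d^i\in\operatorname{rint}K}\operatorname{bd}D_i,\\ \operatorname{WEff}(X\mid g)&=P\cup\bigcup_{i:\ d^i\in K}\operatorname{bd}D_i,\end{aligned}$$

*and, for every $i\in I$,*

$$P_i=(\operatorname{bd}D_i)\cap\big(K+\operatorname{cone}(K-d^i)\big).\tag{3.3}$$

**Proof:** The three inclusions "$\supseteq$" follow from (3.2) and Lemma 3.1.

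Conversely, let $x\in\operatorname{WEff}(X\mid g)\setminus P$. Take $i$ from Lemma 3.2, and then $y$ from Lemma 3.3 with $d=d^i$. The point $y$ lies on $\operatorname{bd}D_i$, so it is feasible by (3.2). Comparing $x$ with $y$, we find that $x$ is not strictly efficient, that $d^i\in K$, and that $d^i\in\operatorname{rint}K$ if $x$ is efficient. These are the three inclusions "$\subseteq$".

Finally, convexity gives $(K-d^i)+s(K-d^i)=(1+s)(K-d^i)$ for $s\ge0$. Thus

$$K+\operatorname{cone}(K-d^i)=\{d^i+t(k-d^i)\mid k\in K,\ t\ge1\}.$$

A point $x\ne d^i$ belongs to this set exactly when $]d^i,x]$ meets $K$. This proves (3.3). $\square$

**Remark 3.1.** *Theorem 3.1 contains every assertion of [5, Th. 5.1]. The three principal formulas stated there follow by inserting (3.3), since $P_i\subseteq\operatorname{bd}D_i$, with equality when $d^i\in\operatorname{int}K$. The additional lower estimate for $\operatorname{SEff}(X\mid g)$ holds because a point $x\in\operatorname{bd}D_i$ with $(\operatorname{rint}K)\cap\,]d^i,x[\,\ne\emptyset$ lies in $P_i$. The second formula for $\operatorname{WEff}(X\mid g)$ holds because $K\cap[d^i,x]=K\cap\,]d^i,x]$ when $d^i\notin K$.*

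**Example 3.1.** *In the Euclidean plane, let $a^1=d^1=(-1,0)$, $a^2=d^2=(1,0)$ and $r_1=r_2=1$. The two balls touch at the origin, and $X\cap K=P_1=P_2=\{0\}$. Hence $\operatorname{SEff}(X\mid g)=\operatorname{Eff}(X\mid g)=\{0\}$, while $\operatorname{WEff}(X\mid g)$ is the union of the two circles.*

## 4. GENERALIZED-CONVEX PROBLEMS INVOLVING FORBIDDEN REGIONS

The reduction theorems [5, Th. 4.1–4.3] are no longer needed for the location problem, but they apply to more general objectives and regions. We prove them here simultaneously. The idea of confining all better points to one forbidden region is Günther's. We apply it also to the points with the same objective value, which makes the appeal to the penalization theorems of [6] unnecessary.

In this section, we assume:

$$\begin{cases}\mathcal V\text{ is a real topological linear space and } f:\mathcal V\to\mathbb R^m;\\ D_1,\dots,D_l\subsetneq\mathcal V\text{ are closed convex sets with nonempty interiors, } l\ge1;\\ X_i:=\mathcal V\setminus\operatorname{int}D_i\text{ and } X:=\bigcap_{i\in I_l}X_i.\end{cases}\tag{4.1}$$

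Since $D_i$ is the closure of its interior, $\operatorname{bd}X_i=\operatorname{bd}D_i$. For the same reason, (3.2) holds whenever the interiors are pairwise disjoint.

Following [5, 6], we put $f^{\oplus_i}:=(f,\phi_i)$, where $\phi_i:\mathcal V\to\mathbb R$ satisfies, for every $x\in\operatorname{bd}D_i$,

$$\{z\mid\phi_i(z)\le\phi_i(x)\}=X_i,\qquad\{z\mid\phi_i(z)=\phi_i(x)\}=\operatorname{bd}D_i.\tag{4.2}$$

A function $h:\mathcal V\to\mathbb R$ is *quasi-convex* if $h(u)\le\max\{h(y),h(z)\}$ for all $y,z$ and $u\in\,]y,z[$. It is *semi-strictly quasi-convex* if $h(u)<\max\{h(y),h(z)\}$ whenever $h(y)\ne h(z)$ and $u\in\,]y,z[$.

Fix $E\in\{\operatorname{SEff},\operatorname{Eff},\operatorname{WEff}\}$. The hypotheses used in [5] can be grouped as follows.

**(H1)** The sets $D_i$ are pairwise disjoint, and each $f_j$ is semi-strictly quasi-convex or quasi-convex. If $E=\operatorname{Eff}$, each $f_j$ is semi-strictly quasi-convex.

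**(H2)** $E\ne\operatorname{SEff}$, the sets $\operatorname{int}D_i$ are pairwise disjoint, and each $f_j$ is quasi-convex. If $E=\operatorname{Eff}$, each $f_j$ is also semi-strictly quasi-convex.

**(W1)** If $E=\operatorname{WEff}$, each $f_j$ is upper semi-continuous along line segments, and for all $i\in I_l$ and $y\in\operatorname{bd}D_i$ there is $\tilde y\in\operatorname{int}X_i$ with $\phi_i<\phi_i(y)$ on $]y,\tilde y]$.

**(W2)** If $E=\operatorname{WEff}$, each $f_j$ is semi-strictly quasi-convex.

Let $N_f(x)$ be the set of all $y\in\mathcal V$ that would rule out $x$ in Definition 2.1 if they were feasible. For $E=\operatorname{SEff},\operatorname{Eff},\operatorname{WEff}$, respectively, this is

$$\{y\ne x\mid f(y)\le f(x)\},\qquad\{y\mid f(y)\le f(x),\ f(y)\ne f(x)\},\qquad\{y\mid f(y)<f(x)\}.$$

Thus $E(Y\mid f)=\{x\in Y\mid Y\cap N_f(x)=\emptyset\}$ for every $Y\subseteq\mathcal V$.

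We need the following property, due to Popovici [12, Prop. 2].

**Lemma 4.1.** *A semi-strictly quasi-convex function $h$ exceeds $\max\{h(y),h(z)\}$ at no more than one point of $]y,z[$.*

**Proof:** Suppose that $u$ and $v$ are two such points, in the order $y,u,v,z$. The definition gives $h(u)<h(v)$ when applied to $[y,v]$, and $h(v)<h(u)$ when applied to $[u,z]$. $\square$

**Lemma 4.2.** *Assume (4.1) and either (H1) or (H2). Let $x\in E(X\mid f)\setminus E(\mathcal V\mid f)$. Then $N_f(x)\subseteq\operatorname{int}D_i$ for some $i\in I_l$. If (W2) holds, this $D_i$ also contains every $z$ with $f(z)=f(x)$.*

**Proof:** Choose $y\in N_f(x)$. It is infeasible, so $y\in\operatorname{int}D_i$ for some $i$. Let $z$ either belong to $N_f(x)$ or, if (W2) holds, satisfy $f(z)=f(x)$. Since $\operatorname{bd}D_i\subseteq X$ misses $N_f(x)$, it suffices to prove $z\in D_i$. Suppose that $z\notin D_i$.

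We claim that $]y,z[\,\setminus N_f(x)$ is finite under (H1) and empty under (H2). By Lemma 4.1 or quasi-convexity, the points $u\in\,]y,z[$ satisfy

$$f_j(u)\le\max\{f_j(y),f_j(z)\}\le f_j(x)\quad\text{for all }j\in I_m,\tag{4.3}$$

with finitely many exceptions under (H1) and none under (H2). For $E=\operatorname{SEff}$, the claim follows on discarding $u=x$. For the other two concepts, let $u$ satisfy (4.3). It suffices to show that $f_j(y)<f_j(x)$ implies $f_j(u)<f_j(x)$. If $f_j(z)<f_j(x)$, this follows from (4.3). If $f_j(z)=f_j(x)$, then $f_j$ is semi-strictly quasi-convex, by (H1) or (H2) for $E=\operatorname{Eff}$ and by (W2) for $E=\operatorname{WEff}$, and it follows again. This proves the claim.

Consequently, $X\cap\,]y,z[$ is finite under (H1) and empty under (H2). Under (H2), however, $]y,z[$ meets $\operatorname{bd}D_i\subseteq X$. Under (H1), the connected set $[y,z]$ meets $D_i$ without lying in it, so the disjoint closed sets $D_1,\dots,D_l$ do not cover it. The uncovered points are feasible, and their parameters form a nonempty relatively open subset of $[0,1]$, which is infinite. Both cases are contradictory. $\square$

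**Theorem 4.1.** ([5, Th. 4.1–4.3]) *Let (4.1) and (4.2) hold.*

*1°. We have*
$$X\cap E(\mathcal V\mid f)\subseteq X\cap\bigcup_{i\in I_l}E(X_i\mid f)\subseteq E(X\mid f).$$
*Under (H1) or (H2), the second inclusion is an equality.*

*2°. Under (W1), we have*
$$E(X\mid f)\supseteq[X\cap E(\mathcal V\mid f)]\cup\bigcup_{i\in I_l}\big[X\cap(\operatorname{bd}D_i)\cap E(\mathcal V\mid f^{\oplus_i})\big].\tag{4.4}$$

*3°. Under (W1), (W2) and either (H1) or (H2), equality holds in (4.4), and $X\cap\operatorname{bd}D_i=\operatorname{bd}D_i$.*

**Proof:**

1°. The inclusions follow from $X\subseteq X_i\subseteq\mathcal V$. Under (H1) or (H2), Lemma 4.2 shows that for $x\in E(X\mid f)$ the set $N_f(x)$ is empty or lies in one $\operatorname{int}D_i$. In either case it misses some $X_i$.

2°. Let $x\in X\cap(\operatorname{bd}D_i)\cap E(\mathcal V\mid f^{\oplus_i})$, and suppose that $y\in X\cap N_f(x)$. By (4.2), $\phi_i(y)\le\phi_i(x)$. This gives the contradiction $y\in N_{f^{\oplus_i}}(x)$, unless $E=\operatorname{WEff}$ and $\phi_i(y)=\phi_i(x)$. In that case $y\in\operatorname{bd}D_i$. By (W1), the points of $]y,\tilde y]$ close to $y$ then lie in $N_{f^{\oplus_i}}(x)$, again a contradiction. Together with 1°, this proves (4.4).

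3°. Let $x\in E(X\mid f)\setminus E(\mathcal V\mid f)$, and take $i$ from Lemma 4.2. Then $x\in X\cap D_i=\operatorname{bd}D_i$. Suppose that $z\in N_{f^{\oplus_i}}(x)$. By (4.2), $z\in X_i$, so $z\notin N_f(x)$. This is possible only if $E=\operatorname{Eff}$, $f(z)=f(x)$ and $\phi_i(z)<\phi_i(x)$. But then $z\in D_i$ by Lemma 4.2, whereas $z\notin D_i$ by (4.2). Hence $x\in E(\mathcal V\mid f^{\oplus_i})$. $\square$

The next example shows that, for strict efficiency, touching balls cannot be admitted for all convex objectives. This feature of Theorem 3.1 therefore depends on the special form of $g$.

**Example 4.1.** *Let $\mathcal V=\mathbb R$, $D_1=[-2,0]$, $D_2=[0,2]$, $\phi_1(x)=-|x+1|$, $\phi_2(x)=-|x-1|$ and $f_1(x)=f_2(x)=\max\{|x|-1,0\}$. Then $0\in\operatorname{SEff}(X\mid f)$. Comparison with the points $1$ and $-1$ shows that $0$ is not strictly efficient on $\mathbb R$ for any of $f$, $f^{\oplus_1}$, $f^{\oplus_2}$. So the inclusion (4.4) is proper for $E=\operatorname{SEff}$.*

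## 5. CONCLUSION

For finitely many demand points and pairwise disjoint forbidden open balls, we obtained the three solution sets of $(\mathcal{LP}_X)$ directly from the definitions, in any real inner product space. Disjointness was used in two places: a segment of infeasible points lies in a single ball, and every boundary sphere is feasible. It cannot simply be dropped, as [5, Ex. 5.1] shows. The inner product supplies both the affine function in Lemma 3.1 and the reflection in Lemma 3.3, so the argument does not cover the polyhedral norms proposed for further study in [5].
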